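# Spherelets Gain a Logarithm on Surfaces

Claude

*Autonomous unpublished manuscript*

A smooth surface in $\mathbb R^D$ can be approximated to within $\epsilon$ by $O(1/\epsilon)$ planes or spheres. We ask for which surfaces this many pieces are needed. For spheres the answer is none: $O(1/(\epsilon\log(1/\epsilon)))$ spheres always suffice, and this is the exact order whenever the normal curvature is not identically zero. Every closed surface needs order $1/\epsilon$ planes, so spheres win by an unbounded factor on all closed surfaces, in every codimension. We also determine when planes gain the same logarithm. In $\mathbb R^3$ this depends on the sign of the Gaussian curvature $G$, and for small cells the leading coefficient of the number of planes is $\frac1{4\pi}\int\sqrt{\max(G,0)}$. Finally, a construction based on a controlled random walk saves a factor $\sqrt{\log(1/\epsilon)}$ even when every piece must be tangent to the surface.

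## 1 Introduction

Data lying near a curved manifold $M$ are often summarized by fitting a simple shape in each cell of a partition. Each shape has its own parameters, so it is important to know how many are required. Li, Mukhopadhyay and Dunson (2017) proposed spheres in place of planes, under the name *spherelets*. They compared the two choices through the covering numbers $N_{\mathcal S}(\epsilon,M)$ and $N_{\mathcal H}(\epsilon,M)$, the least numbers of spheres and of planes that achieve error $\epsilon$.

For curves, their bounds are $\epsilon^{-1/3}$ and $\epsilon^{-1/2}$. For surfaces, both bounds have order $1/\epsilon$, unless the surface bends almost equally in all directions almost everywhere. Their examples of tightness are curves. This leaves a basic question: *does a surface ever need order $1/\epsilon$ spheres, and which surfaces need that many planes?*

The literature on planes suggests that $1/\epsilon$ is the right order whenever $G\ne0$. For convex surfaces this goes back to Fejes Tóth (1953). For saddles, Pottmann et al. (2000) found optimal interpolating triangulations, with a multiple of $\sqrt{|G|}/\epsilon$ triangles per unit area. Atariah, Rote and Wintraecken (2015) improved the constant by dropping interpolation. The bounds of Canas, Poggio and Rosasco (2012) for the $K$-flats method likewise involve $\int\sqrt{|G|}$. Meshes with spherical faces have been studied in geometric design (Ramos Cisneros et al., 2024), but we know of no bound below order $1/\epsilon$ for spheres that holds in arbitrary codimension.

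The saddle $z=xy$ indicates that more may be possible. Its tangent plane at $(a,b)$ has vertical error at most $\epsilon$ on the hyperbolic cross $|(x-a)(y-b)|\le\epsilon$. Inside the unit square, this set has area of order $\epsilon\log(1/\epsilon)$. A triangle cannot exploit the extra area, but the covering numbers allow cells of any shape. Moreover, subtracting a suitable sphere from *any* surface leaves, on a thin strip, a vector multiple of $xy$.

The difficulty is to cover with crosses. If they are placed at random, the usual union bound costs a factor $\log(1/\epsilon)$ and cancels the gain. If they are placed on a lattice, they cover the plane only at density of order at least $1/\epsilon$ (Davenport, 1951; Cassels, 1952). We give two constructions that avoid these obstacles. The first, together with matching lower bounds, determines the order of both covering numbers for every surface outside explicit degenerate classes. The second uses only tangent pieces.

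Section 2 treats the model saddle. Section 3 gives the results for general surfaces, Section 4 contains examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Covering a Saddle

### 2.1 Arbitrary planes

A *band* with center $(a,b)$ and tolerance $t$ is a set
$$\{(x,y): |(x-a)(y-b)-c|\le t\},\qquad c\in\mathbb R .$$
This is the set on which some affine function approximates $xy$ to within $t$. Let $n(t)$ be the least number of bands of tolerance $t$, centered in $[0,1]^2$, that cover $[0,1]^2$.

**Theorem 1.** *There is an absolute constant $C$ such that $n(t)\le C/(t\log(1/t))$ for $0<t\le1/2$.*

We cover most of the square by random crosses much thicker than $t$, slice them into bands, and treat the remainder recursively. Exhausting a square by hyperbolic staircases to gain a logarithm is an idea of Bohr in differentiation theory (see Saks, 1935). Random partial covers are classical (Rogers, 1957), and Krivelevich, Sudakov and Vu (2003) combined them with recursion to construct covering codes.

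### 2.2 Tangent planes

Slicing destroys tangency. A tangent plane corresponds to a band with $c=0$, which we call a *cross*.

**Theorem 2.** *For $0<t\le1/2$, the square $[0,1]^2$ is covered by at most $C/(t\sqrt{\log(1/t)})$ crosses of tolerance $t$ centered in the square.*

Repeating this cover periodically shows that the lattice obstruction does not extend to general point sets. The proof selects dyadic rectangles according to the number of ones in their binary addresses. It then shows that few points suffice to meet all the selected rectangles.

## 3 Surface Approximation

### 3.1 Covering Numbers

By a *surface* we mean a compact embedded $C^3$ two-dimensional manifold $M\subset\mathbb R^D$, possibly with boundary. It is *closed* if it has no boundary. Let $\mathcal H$ be the family of affine 2-planes, and let $\mathcal S\supset\mathcal H$ consist of the round 2-spheres and the planes.

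**Definition 1.** For $\mathcal B\in\{\mathcal H,\mathcal S\}$, $N_{\mathcal B}(\epsilon,M)$ is the least $K$ for which there are $B_1,\dots,B_K\in\mathcal B$ with $\min_k\operatorname{dist}(x,B_k)\le\epsilon$ for all $x\in M$.

This is equivalent to the definition of Li et al. (2017), in which the partition is arbitrary: assign each point to a nearest $B_k$.

Write $\mathrm{II}_p$ for the second fundamental form. A unit vector $v\in T_pM$ is an *asymptotic direction* if $\kappa(p,v)=\|\mathrm{II}_p(v,v)\|$ is zero. The *normal curvature* vanishes at $p$ exactly when $\mathrm{II}_p(e_1,e_2)=0$ for some orthonormal basis of $T_pM$. For every orthonormal basis, the Gauss equation reads
$$G=\langle \mathrm{II}(e_1,e_1),\mathrm{II}(e_2,e_2)\rangle-\|\mathrm{II}(e_1,e_2)\|^2. \tag{1}$$
Below, $\epsilon\to0$, and the constants in $O(\cdot)$ and $\asymp$ may depend on $M$.

**Theorem 3 (Spheres).** *If the normal curvature of a surface $M$ is nonzero at some point, then*
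$$N_{\mathcal S}(\epsilon,M)\asymp\frac1{\epsilon\log(1/\epsilon)}.$$
*Otherwise $N_{\mathcal S}(\epsilon,M)=O(\epsilon^{-5/6})$.*

For $D\ge4$, the first case holds for an open dense set of embeddings.

**Theorem 4 (Planes).** *Let $M$ be a surface.*

*(a) If some point has no asymptotic direction, then $N_{\mathcal H}(\epsilon,M)\asymp1/\epsilon$.*

*(b) If every point has an asymptotic direction and $G\not\equiv0$, then $N_{\mathcal H}(\epsilon,M)\asymp1/(\epsilon\log(1/\epsilon))$.*

*(c) In the remaining case, $N_{\mathcal H}(\epsilon,M)=O(\epsilon^{-5/6})$.*

The two bounds $O(\epsilon^{-5/6})$ are elementary. We include them to show that the other cases are characterized exactly.

On a closed surface, a point $p$ farthest from the origin satisfies $\langle\mathrm{II}_p(v,v),p\rangle\le-1$ for all unit $v$. Hence case (a) applies.

**Corollary 1.** *Every closed surface $M\subset\mathbb R^D$ has a constant $c>0$ such that, for small $\epsilon$,*
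$$N_{\mathcal H}(\epsilon,M)\ge c\log(1/\epsilon)\,N_{\mathcal S}(\epsilon,M).$$
*The ratio has order exactly $\log(1/\epsilon)$ if and only if the normal curvature is not identically zero.*

The same gain appears in mean squared error. Let $X$ have a positive continuous density on $M$, and put
$$\mathrm{MSE}_{\mathcal B}(K)=\inf_{B_1,\dots,B_K\in\mathcal B}\mathbb E\min_k\operatorname{dist}(X,B_k)^2 .$$

**Corollary 2.** *As $K\to\infty$, $\mathrm{MSE}_{\mathcal S}(K)\asymp(K\log K)^{-2}$ in the first case of Theorem 3. In cases (a) and (b) of Theorem 4, $\mathrm{MSE}_{\mathcal H}(K)$ has order $K^{-2}$ and $(K\log K)^{-2}$, respectively.*

### 3.2 The sign of the Gaussian curvature

In $\mathbb R^3$, a point has an asymptotic direction exactly when $G\le0$. The next result makes this dependence on the sign quantitative. For $0<\alpha\le\infty$, let $N^\alpha_{\mathcal H}(\epsilon,M)$ be the least number of sets of diameter at most $\alpha$ that cover $M$, each lying within $\epsilon$ of a plane. Thus $N^\infty_{\mathcal H}=N_{\mathcal H}$.

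**Theorem 5.** *For a surface $M\subset\mathbb R^3$, the limit $W_\alpha=\lim_{\epsilon\to0}\epsilon N^\alpha_{\mathcal H}(\epsilon,M)$ exists for every $\alpha$. It is nondecreasing as $\alpha$ decreases, and*
$$\lim_{\alpha\to0}W_\alpha=\frac1{4\pi}\int_M\sqrt{\max(G,0)}\,dA .$$

**Remark 1.** The $\epsilon$-neighborhood of a plane in $\mathbb R^3$ is a plank of width $2\epsilon$. Bang (1951) proved that planks covering a convex body have total width at least the width of the body. By Theorem 4 and slicing, a surface is covered by finitely many planks of arbitrarily small total width if and only if $G\le0$ everywhere.

### 3.3 Tangent pieces and higher dimensions

**Theorem 6.** *Every surface $M$ lies within $\epsilon$ of a union of $O(1/(\epsilon\sqrt{\log(1/\epsilon)}))$ members of $\mathcal S$, each tangent to $M$ at some point. If every point has an asymptotic direction, they can be taken to be tangent planes.*

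The method of Theorem 1 also improves the general bound $O(\epsilon^{-d/2})$ in infinitely many dimensions. Here $\mathcal S$ consists of $d$-spheres and $d$-planes.

**Proposition 1.** *Every compact $C^3$ manifold of dimension $d=2m$ in $\mathbb R^{3m}$ satisfies $N_{\mathcal S}(\epsilon,M)=O(\epsilon^{-d/2}/\log(1/\epsilon))$.*

## 4 Examples

**Enneper's surface.** This surface has $G<0$ everywhere. A compact embedded piece therefore has $N_{\mathcal H}\asymp1/(\epsilon\log(1/\epsilon))$. The same holds for a compact embedded piece of any nonplanar minimal surface in $\mathbb R^3$.

**Torus.** For a torus of revolution with radii $R>r$, only the outer half contributes to Theorem 5. The limit is
$$\frac12\int_{-\pi/2}^{\pi/2}\sqrt{r\cos\phi\,(R+r\cos\phi)}\,d\phi .$$

**Veronese surface.** Let $M=\{xx^\top:x\in S^2\}$, which lies in a five-dimensional affine space. Suppose $x,v_1,v_2$ are orthonormal, and let $e_1,e_2$ be the corresponding unit tangent vectors of $M$. Then
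$$\mathrm{II}(e_1,e_1)=v_1v_1^\top-xx^\top,\qquad \mathrm{II}(e_1,e_2)=\tfrac12(v_1v_2^\top+v_2v_1^\top)\neq0 .$$
Hence $N_{\mathcal S}\asymp1/(\epsilon\log(1/\epsilon))$.

Here $\kappa\equiv\sqrt2$, so every point is spherical in the sense of Li et al. (2017), and their bound would give $O(\epsilon^{-2/3})$. That bound therefore needs a stronger hypothesis in higher codimension. One must control the vector $\mathrm{II}(v,v)$ as $v$ varies, and not only its length.

## 5 Discussion

These results concern the best possible approximation as $\epsilon\to0$. The constants in our constructions are large, and we make no claim about a particular fitting algorithm.

The shape of the cells matters. A convex cell contains a triangle with at least a quarter of its area. By the triangle bound of Pottmann et al. (2000), convex cells therefore cannot improve on order $1/\epsilon$ for planes approximating $xy$. This suggests assigning each point to its nearest fitted sphere, as $K$-flats does for planes. Our approximations are not required to be continuous across cells.

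Two questions remain open. We have not found leading constants for the rate $1/(\epsilon\log(1/\epsilon))$. We also do not know whether Theorem 6 is sharp: in the nondegenerate cases, the best saving with tangent pieces lies between $\sqrt{\log(1/\epsilon)}$ and $\log(1/\epsilon)$.

## 6 Appendix

### 6.1 The model saddle

We use two properties of bands.

*Scaling.* An axis-parallel rectangle of area $A$ is covered by $n(t/A)$ bands of tolerance $t$ centered in it. This follows by rescaling the two coordinates, which also takes crosses to crosses.

*Slicing.* A band of tolerance $2t$ is the union of two bands of tolerance $t$ with the same center.

**Proof of Theorem 1.** Put $w_k=2^{-k}n(2^{-k})$. Then $w_0=1$, and $w_k$ is nonincreasing by slicing.

Fix $j\ge4$ and divide $[0,1]^2$ into squares of side $s=2^{-j}$. Say that $(a,b)\in[0,1]^2$ *catches* the small square with lower left corner $(x_0,y_0)$ if $|(x_0-a)(y_0-b)|\le s$. In that case $|(x-a)(y-b)|\le4s$ on the whole small square.

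The unit square contains a square of side $1/2$ with a corner at $(x_0,y_0)$. A uniform random center therefore catches a given small square with probability at least
$$\int_{2s}^{1/2}\frac su\,du=s(j-2)\log2\ge \frac{sj}3 .$$
Take $\lceil6/(sj)\rceil\le7/(sj)$ independent centers. Each small square is missed with probability at most $e^{-2}<1/4$. Fix a choice of centers that misses at most a quarter of them.

Slice each cross of tolerance $4s$ into $4s^{-3}$ bands of tolerance $s^4$. Cover each missed square by $n(s^2)$ bands of tolerance $s^4$, using scaling. This gives
$$n(s^4)\le\frac{28}{js^4}+\frac{n(s^2)}{4s^2},\qquad\text{that is,}\qquad w_{4j}\le\frac{28}j+\frac{w_{2j}}4. \tag{2}$$
Thus $4jw_{4j}\le112+\frac12(2jw_{2j})$. Since $8w_8\le8$, induction gives $kw_k\le224$ for $k=8,16,32,\dots$. By monotonicity, $w_k\le448/k$ for all $k\ge1$. Take $k=\lceil\log_2(1/t)\rceil$. ∎

For Theorem 2 we need to know that a weakly steered random walk cannot be made to land in a short interval. The proof is a Lindeberg replacement argument.

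**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent fair bits, and let $a_i\in[0,\theta]$ be a function of $\xi_1,\dots,\xi_{i-1}$. Suppose that $\theta\sqrt{n+1}\le1/32$, and put $Z_k=\sum_{i\le k}(\xi_i+a_i)$. For every integer $q\ge1$ and $0\le k\le n$,*
$$h_k:=\sup_{\tau\in\mathbb R} \mathbb P\big(Z_k\in[\tau,\tau+1)+q\mathbb Z\big)\le4\Big(\frac1q+\frac1{\sqrt{k+1}}\Big).$$

**Proof.** Write $b_k=(k+1)^{-1/2}$, $\phi(z)=\max(1-|z|,0)$ and $S_k=\xi_1+\dots+\xi_k$. The function $z\mapsto\mathbb E\phi(z+S_k)$ linearly interpolates the reflected binomial probabilities. It is unimodal, has integral one, and has maximum at most $b_k$. Define
$$U_k(z)=\sum_{l\in\mathbb Z}\mathbb E\phi(z+S_k+lq).$$
This function is $q$-periodic and linear between consecutive integers. Its mean is $1/q$, and its variation over a period is at most $2b_k$. Consequently, with right derivatives,
$$U_k\le1/q+b_k,\qquad \mathbb E|U_k'(Z_j+\tau)|\le2b_kh_j\quad\text{for all }\tau. \tag{3}$$

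Averaging over one bit at a time gives the telescoping identity
$$\mathbb EU_0(Z_k+\tau)=U_k(\tau)+\sum_{j=0}^{k-1}\mathbb E\big[U_{k-j}(Z_j+a_{j+1}+\tau)-U_{k-j}(Z_j+\tau)\big].$$
The $j$th bracket is at most $\int_0^\theta|U_{k-j}'(Z_j+\tau+u)|\,du$. Also $U_0\ge1/2$ on $[-\frac12,\frac12)+q\mathbb Z$. Hence (3) yields
$$h_k\le2(1/q+b_k)+4\theta\sum_{j<k}b_{k-j}h_j .$$

We have $\sum_{j<k}b_{k-j}\le2\sqrt k$ and $\sum_{j<k}b_{k-j}b_j\le\pi<4$. If the assertion holds for all $j<k$, the last term is at most
$$16\theta(2\sqrt k/q+4)\le2(1/q+b_k).$$
The lemma follows by induction. ∎

**Proof of Theorem 2.** Let $n=\lceil\log_2(1/t)\rceil$. By enlarging $C$, we may assume $n\ge10^4$. Put $q=\lfloor\sqrt n/100\rfloor$.

For a dyadic interval $I=[k2^{-i},(k+1)2^{-i})\subset[0,1)$, let $\sigma(I)$ be the number of ones in the binary expansion of $k$. For $\theta\in\{0,2q/n\}$, give the dyadic rectangle $I\times J$ the score
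$$z_\theta(I\times J)=\sigma(I)+\sigma(J)+\theta\log_2(1/|I|).$$
Let $\mathcal F_\theta$ consist of the dyadic rectangles of area $2^{-n}$ whose score is within distance $1$ of $q\mathbb Z$.

*Step 1: the two families together cover $[0,1)^2$.* A given point lies in dyadic rectangles $R_0,\dots,R_n$ of area $2^{-n}$, where $R_i$ has width $2^{-i}$. Passing from $R_i$ to $R_{i+1}$ adds one digit of $x$ and removes one digit of $y$. The score changes by at most $1+\theta\le2$.

If the total change from $R_0$ to $R_n$ is $\Delta$ for $\theta=0$, then it is $\Delta+2q$ for $\theta=2q/n$. One of these numbers has absolute value at least $q$. For that $\theta$, the scores reach or cross a multiple of $q$, so some $R_i$ belongs to $\mathcal F_\theta$.

*Step 2: every disjoint subfamily $\mathcal D\subset\mathcal F_\theta$ has $O(2^n/\sqrt n)$ members.* We use a cutting observation familiar from dyadic tilings (Lagarias, Spencer and Vinson, 2002). Let $R$ be a dyadic rectangle of area greater than $2^{-n}$, and consider the members of $\mathcal D$ inside it. There cannot be both one of full width and one of full height, since they would be distinct and intersect. So one of the two bisections of $R$ cuts none of these members.

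Start with the unit square and bisect in this way for $n$ generations. Every member of $\mathcal D$ is a leaf of the resulting tree. Follow a uniform random point down the tree. Each step adds a fresh fair bit to the score, together with $0$ or $\theta$ according to the direction of the cut. That direction is determined by the earlier bits.

Since $\theta\sqrt{n+1}\le\sqrt2/50<1/32$, Lemma 1 applies and gives
$$2^{-n}|\mathcal D|\le\mathbb P\big(\operatorname{dist}(Z_n,q\mathbb Z)\le1\big)\le3h_n=O(n^{-1/2}).$$

*Step 3: few points meet every member of $\mathcal F_\theta$.* Order the rectangles by $I\times J\preceq I'\times J'$ if $I\subset I'$ and $J\supset J'$. Two dyadic rectangles of equal area intersect exactly when they are comparable, and the members of a chain have a common point.

By the theorem of Dilworth (1950), a finite partially ordered set whose antichains have size at most $N$ is a union of $N$ chains. Step 2 therefore gives $O(2^n/\sqrt n)$ points meeting every rectangle of both families.

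By Step 1, each $(x,y)\in[0,1)^2$ shares a rectangle of area $2^{-n}$ with one of these points $(a,b)$. Then $|(x-a)(y-b)|\le2^{-n}\le t$. The crosses are closed, so they cover the closed square. ∎

### 6.2 Upper bounds

If $M$ has boundary, extend it slightly as a $C^3$ manifold. Near each $p\in M$, it is then contained in the graph of a map $f:T_pM\to(T_pM)^\perp$ with
$$f(0)=0,\qquad Df(0)=0,\qquad D^2f(0)=\mathrm{II}_p .$$
The size of this neighborhood and the $C^3$ bound for $f$ are uniform in $p$. The next lemma holds in any dimension $d$.

**Lemma 2.** *Fix $\Lambda>0$ and let $r$ be small. Let $u_0\in T_pM$ and $\xi,e\in(T_pM)^\perp$ satisfy $\|u_0\|\le\Lambda r$, $\|\xi\|\le\Lambda$ and $\|e\|\le\Lambda r^2$. There is $S\in\mathcal S$ such that, for $\|u\|\le\Lambda r$ and $v=u-u_0$,*
$$\operatorname{dist}\big((u,f(u)),S\big)\le\big\|\tfrac12\mathrm{II}_p(v,v)-\tfrac12\|v\|^2\xi-e\big\|+Cr^3,$$
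*where $C=C(M,\Lambda)$. If $\xi=0$, then $S$ is a plane. If $e=0$, then $S$ is tangent to the graph at $(u_0,f(u_0))$.*

**Proof.** Put $P(v)=Df(u_0)v+\frac12\|v\|^2\xi+e$, which is $O(r^2)$ in the stated range. Let
$$S=\big\{(u_0+v,\,f(u_0)+w):\ w=P(v)+\tfrac12\|w\|^2\xi\big\}.$$
For each $v$ in the range, the right side of the equation is a contraction of a ball $\|w\|\le C'r^2$. It has a fixed point $w=P(v)+O(r^4)$.

If $\xi=0$, then $S$ is a plane. Otherwise, the components of the equation orthogonal to $\xi$ define an affine space of dimension $d+1$. The component along $\xi$ has the form $\|v\|^2+\|w\|^2+\text{affine}=0$. Since $S$ has more than one point, it is a $d$-sphere.

The estimate now follows from Taylor's formula
$$f(u)-f(u_0)=Df(u_0)v+\tfrac12\mathrm{II}_p(v,v)+O(r^3).$$
When $e=0$, the fixed point is $w=Df(u_0)v+O(\|v\|^2)$, which proves tangency. ∎

**Proof of the upper bounds in Theorems 3 and 4.** Tangent planes at a $c\sqrt\epsilon$-net give $N_{\mathcal H}=O(1/\epsilon)$. For the other bounds it suffices to achieve error $O(\epsilon)$.

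Put $r=\epsilon^{1/3}$ and cover $M$ by $O(r^{-2})$ balls of radius $r$ centered on $M$. At a center $p$, choose an orthonormal basis $e_1,e_2$ and set
$$\xi=\mathrm{II}_p(e_1,e_1),\qquad\beta=\mathrm{II}_p(e_1,e_2),\qquad\gamma=\tfrac12\big(\mathrm{II}_p(e_2,e_2)-\xi\big).$$
For $v=(x-a,y-b)$ we have
$$\tfrac12\mathrm{II}_p(v,v)-\tfrac12\|v\|^2\xi-c\beta=\big[(x-a)(y-b)-c\big]\beta+(y-b)^2\gamma. \tag{4}$$

Cut $[-r,r]^2$ into $\lceil2r/\sqrt\epsilon\rceil$ equal strips parallel to $e_1$. Over all centers there are $O(\epsilon^{-5/6})$ strips, each of height at most $\sqrt\epsilon$ and area at most $2\epsilon^{5/6}$. By scaling and Theorem 1, each strip is covered by
$$n(\epsilon^{1/6}/2)=O\big(\epsilon^{-1/6}/\log(1/\epsilon)\big)$$
bands of tolerance $\epsilon$ centered in it. Discard any band that misses the strip. The remaining bands have $|c|\le3r^2$.

On the intersection of a band with its strip, (4) is $O(\epsilon)$. Lemma 2, with $u_0=(a,b)$ and $e=c\beta$, approximates the corresponding part of $M$ by one sphere with error $O(\epsilon)$. The total number of spheres is $O(1/(\epsilon\log(1/\epsilon)))$.

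If every point has an asymptotic direction, take it as $e_1$. Then $\xi=0$, so all the pieces are planes.

Finally, if $\beta=0$, one piece per strip suffices. This can be arranged when the normal curvature vanishes identically. In case (c) of Theorem 4 it holds together with $\xi=0$, by (1). ∎

**Proof of Theorem 6.** Repeat the preceding proof with Theorem 2 in place of Theorem 1. Now $c=0$, so every piece is tangent to the graph. The point of tangency belongs to $M$ unless $p$ is within $O(r)$ of $\partial M$. Cover that boundary region instead by $O(r/\epsilon)=O(\epsilon^{-2/3})$ tangent planes at a $\sqrt\epsilon$-net. ∎

**Proof of Proposition 1.** Fix $p$, and let $\Lambda$ bound $\kappa$ on $M$. Redefine a band as a set
$$\big\{u\in\mathbb R^{2m}:\ \big\|\tfrac12\mathrm{II}_p(u-a,u-a)-\tfrac12\|u-a\|^2\xi-e\big\|_\infty\le t\big\},$$
where $\xi,e\in\mathbb R^m$ and $\|\xi\|_\infty\le\Lambda+2$. Define $n(t)$ as before, using the unit cube. A cube of side $s$ needs $n(t/s^2)$ bands, and halving the tolerance splits a band into $2^m$ bands.

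Take $t=s$ and $e=0$, and choose $a$ and $\xi$ uniformly. Given $a$ with $\|u-a\|\ge\sqrt s$, the band contains $u$ with probability at least $c(s/\|u-a\|^2)^m$. Integrating over $a$ in dimension $2m$ gives at least $cs^m\log(1/s)$.

A cube of side $s$ that meets this band lies in the corresponding band of tolerance $Cs$. With $w_k=2^{-km}n(2^{-k})$, the argument for (2) now gives $w_{4j}\le C/j+w_{2j}/4$. Hence $n(t)\le Ct^{-m}/\log(1/t)$, uniformly in $p$.

Cover $M$ by $O(r^{-2m})$ patches of radius $r=\epsilon^{1/3}$. By Lemma 2, each needs at most $n(\epsilon/(4r^2))$ spheres for error $O(\epsilon)$. ∎

### 6.3 Lower bounds

**Lemma 3.** *Let $U\subset\mathbb R^2$ be a disc of radius at most one, and let $F:U\to\mathbb R^D$ be $C^2$. Suppose that $\|D^2F\|\le\Lambda$ and $\|D^2F-B\|\le\lambda/2$ on $U$, for a symmetric bilinear map $B$ and some $\lambda>0$. Put $E=\{\|F\|\le t\}$, where $0<t\le1/2$.*

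*(i) If $\|DF\|\ge\lambda$ on $U$, then $|E|\le Ct$.*

*(ii) If $\|B(v,v)\|\ge\lambda$ for all unit $v$, then $|E|\le Ct$.*

*(iii) If $\|B(v,\cdot)\|\ge\lambda$ for all unit $v$, then $|E|\le Ct\log(1/t)$.*

*The constant $C$ depends only on $\lambda,\Lambda$ and $D$.*

**Proof.** We first show that, for $E'\subset E$ and $\rho>0$,
$$\operatorname{diam}E'=O(\rho)\ \text{ and }\ \|DF\|\ge\rho\text{ on }E'\quad\Longrightarrow\quad|E'|=O(t). \tag{5}$$
Cover $E'$ by $O(1)$ axis-parallel squares of side $c\rho$, each meeting $E'$. If $c$ is small, then on the intersection of each square with $U$, some partial derivative of a component of $F$ has absolute value at least $c'\rho$. By Fubini's theorem, that square contributes area at most $c\rho\cdot2t/(c'\rho)$. This proves (5), and hence (i).

For (ii), assume $E\neq\emptyset$ and put $\rho=\inf_E\|DF\|$. Choose $u_0\in E$ with $\|DF(u_0)\|\le\rho+\sqrt t$. For $u\in E$, Taylor's formula gives
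$$\tfrac\lambda4\|u-u_0\|^2\le2t+(\rho+\sqrt t)\|u-u_0\| .$$
Thus $\operatorname{diam}E=O(\rho+\sqrt t)$. This suffices if $\rho\le\sqrt t$, and otherwise (5) applies.

In (iii), we have $\|DF(u)-DF(u')\|\ge\frac\lambda2\|u-u'\|$. So $\{\|DF\|\le2\rho\}$ has diameter $O(\rho)$. In particular, $\{\|DF\|\le\sqrt t\}$ has area $O(t)$. The rest of $E$ splits into the part where $\|DF\|\ge1$ and $O(\log(1/t))$ parts where $\rho\le\|DF\|\le2\rho$. Each has area $O(t)$ by (5). ∎

**Proof of the lower bounds in Theorems 3 and 4.** Choose a point $p$ with nonzero normal curvature for Theorem 3, with no asymptotic direction for Theorem 4(a), or with $G(p)\neq0$ for Theorem 4(b). These conditions are open, so $p$ can be taken in the interior.

Place $p$ at the origin. Parametrize $M$ near $p$ by $\Phi(u)=(u,f(u))$ on a disc $U$ of small radius $\eta\le1/6$, and let $\epsilon\le\eta$. We bound the area of the set of $u\in U$ for which $\Phi(u)$ is within $\epsilon$ of a given $S\in\mathcal S$.

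If this set is nonempty, there is $q\in S$ with $\|q\|\le3\eta$. Let $\Pi$ be the orthogonal projection onto $(T_qS)^\perp$. Put $\xi=(o-q)/R^2$ if $S$ has center $o$ and radius $R$, and $\xi=0$ if $S$ is a plane. The map
$$g(X)=s\,\Pi(X-q)-\tfrac12\|X-q\|^2\zeta,\qquad s=\frac1{1+\|\xi\|},\quad\zeta=s\xi,$$
vanishes on $S$. It is 1-Lipschitz on the ball of radius $3\eta$ about the origin. Hence $F=g\circ\Phi$ satisfies $\|F\|\le\epsilon$ on the set in question.

Uniformly in $S$, we have on $U$
$$DF=A+O(\eta),\qquad D^2F=B+O(\eta),$$
where
$$A=s\,\Pi|_{T_pM},\qquad B=s\,\Pi\,\mathrm{II}_p-\zeta\langle\cdot,\cdot\rangle .$$
The parameters lie in the compact set on which $s\ge0$, $s+\|\zeta\|=1$, and $\Pi$ is an orthogonal projection of rank $D-2$.

For Theorem 3, we claim that
$$\|A\|+\min_{\|v\|=1}\|B(v,\cdot)\|>0 \tag{6}$$
throughout this compact set. Suppose $A=0$. If $s=0$, then $\|B(v,v)\|=1$. If $s>0$, then $\ker\Pi=T_pM$, so $B(v,v^\perp)=s\,\mathrm{II}_p(v,v^\perp)\ne0$. This proves (6).

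By compactness, the left side of (6) is at least some $4\lambda>0$. Fix $\eta$ small enough in terms of $\lambda$. For every $S$, part (i) or part (iii) of Lemma 3 then applies. Each sphere covers area $O(\epsilon\log(1/\epsilon))$ of the fixed disc $U$, which proves the lower bound.

For planes, restrict to $s=1$ and $\zeta=0$. Now $A=0$ implies $B=\mathrm{II}_p$. In case (b), equation (1) shows that $\mathrm{II}_p(v,\cdot)\ne0$ for all unit $v$, so the same argument applies. In case (a), (6) holds with $\|B(v,v)\|$ in place of $\|B(v,\cdot)\|$. Parts (i) and (ii) then bound the area covered by each plane by $O(\epsilon)$. ∎

**Proof of Corollary 2.** The upper bounds follow from the covering numbers. For the lower bounds, take $\epsilon=c/(K\log K)$, or $\epsilon=c/K$ in case (a), with $c$ small. By the area estimates just proved, any $K$ pieces leave at least half of $U$ at distance greater than $\epsilon$. The mean squared error is therefore at least a constant times $\epsilon^2$. ∎

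### 6.4 The leading coefficient

**Proof of Theorem 5.** Consider finite covers of $M$ by sets $E_i$ of diameter at most $\alpha$, where $E_i$ lies within $t_i>0$ of a plane. Call $\sum t_i$ the cost, and define $W_\alpha$ as the infimum of the costs. Slicing into parallel planks gives
$$W_\alpha\le\epsilon N^\alpha_{\mathcal H}(\epsilon,M)\le\epsilon\sum_i\lceil t_i/\epsilon\rceil$$
for every such cover. So the limit exists and equals $W_\alpha$, and monotonicity is clear.

For upper bounds on $W_\alpha$ we may also use countable covers by sets of diameter less than $\alpha$. Indeed, we can enlarge them to open sets at arbitrarily small extra cost and apply compactness.

*Upper bound.* Fix $\eta>0$. We claim that every interior point $p$ has arbitrarily small closed neighborhoods $E\subset M$, with area at least $c(p,\eta)(\operatorname{diam}E)^2$, that can be covered at cost at most
$$\int_E\Big(\frac{\sqrt{\max(G,0)}}{4\pi}+\eta\Big)dA. \tag{7}$$
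There are three cases. In each, $h\to0$.

* If $G(p)>0$, take the graph over the ellipse $\frac12|\mathrm{II}_p(u,u)|\le h$. Its area is $(2\pi+o(1))h/\sqrt{G(p)}$, and it lies within $h/2+o(h)$ of a plane.
* If $G(p)<0$, choose linear coordinates with $\frac12\mathrm{II}_p(u,u)=xy$, and take the graph over $[-h/2,h/2]^2$. It is covered at cost $n(t)(th^2+O(h^3))$. Since $tn(t)\to0$ by Theorem 1, a small fixed $t$ gives (7).
* If $G(p)=0$, choose orthonormal coordinates with $\frac12\mathrm{II}_p(u,u)=ky^2$, and take the graph over $[-h,h]\times[-th,th]$. The cost is $|k|t^2h^2+O(h^3)$ and the area is at least $4th^2$. Again a small fixed $t$ gives (7).

Vitali's covering theorem allows the shape constant to depend on the point (Saks, 1937, Chapter IV). Applied in charts, it gives countably many disjoint such sets, of diameter less than $\alpha$, that cover almost all of $M$.

Cover the remaining null set by small balls centered on $M$, with radii satisfying $\sum r_i^2\le\eta$. Tangent planes cover their intersections with $M$ at total cost $O(\eta)$. Summing (7) and letting $\eta\to0$ proves the upper bound for every $\alpha$.

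*Lower bound.* We first note an inequality. If $D^2F\succeq Q\succ0$ on a compact convex set $U\subset\mathbb R^2$, for a constant matrix $Q$, then
$$|\{u\in U:|F(u)|\le t\}|\le\frac{4\pi t}{\sqrt{\det Q}}. \tag{8}$$
To see this, change coordinates so that $Q=I$, and use polar coordinates about the minimizer of $F$ on $U$. Along each ray in $U$ we have $\partial_\rho F\ge\rho$. Hence $\int_{|F|\le t}\rho\,d\rho\le2t$, and integration over the angle gives (8).

Fix $\eta>0$. Let $E\subset M$ have diameter at most $\alpha$, lie within $t$ of a plane, and contain a point $p$ with $G(p)\ge\eta$. In graph coordinates at $p$, the set $E$ lies over
$$\{u:\|u\|\le\alpha,\ |F(u)|\le t\},\qquad F(u)=\nu'\cdot u+\nu_3f(u)-c,$$
where $(\nu',\nu_3)$ is a unit normal of the plane.

If $\|\nu'\|\ge\sqrt\alpha$, the derivative of $F$ in the direction of $\nu'$ is at least $\sqrt\alpha/2$ for small $\alpha$. The set then has area at most $8\sqrt\alpha\,t$. Otherwise $|\nu_3|\ge\sqrt{1-\alpha}$, and (8) applies to $F$ or $-F$ with $\det Q=(1-o(1))G(p)$. In both cases,
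$$\int_{E\cap\{G\ge\eta\}}\sqrt G\,dA\le(4\pi+o(1))\,t,$$
where $o(1)\to0$ as $\alpha\to0$, uniformly in $E$ and $t$.

Summing over a cover gives
$$\liminf_{\alpha\to0}W_\alpha\ge\frac1{4\pi}\int_{\{G\ge\eta\}}\sqrt G\,dA .$$
Letting $\eta\to0$ completes the proof. ∎
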